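# Stab-Prox: The Optimal Noise-Adaptive Rate in Smooth Convex Optimization with Stability Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robin, Bakong and Scaman showed that knowing the smoothness constant $\beta$ and the stability ratio of each stochastic gradient is enough to minimize a convex loss at rate $T^{-1/3}$, without tuning to the noise level $\sigma$, the initial distance $D_0$ or the horizon $T$. They asked whether a faster rate is compatible with this adaptivity. Using the same information, we obtain an expected excess loss of order $\beta D_0^2/T^2+\sigma D_0\sqrt{\log T/T}$ under bounded variance. Both terms are optimal: in particular, we prove that every algorithm which does not inflate the initial loss must pay the logarithm. The upper bound extends to affine variance, and the fast strongly convex rates are retained.

---

We minimize a convex, $\beta$-smooth loss $\mathcal L:\mathbb R^d\to\mathbb R$ with a minimizer $\theta^\star$, from unbiased gradient estimates of variance at most $\alpha\|\nabla\mathcal L\|^2+\sigma^2$. Write $\Delta(x)=\mathcal L(x)-\mathcal L(\theta^\star)$. For the initial point $\theta_0$, let $\Delta_0=\mathbb E\Delta(\theta_0)$ and $D_0^2=\mathbb E\|\theta_0-\theta^\star\|^2$. The letter $C$ denotes absolute constants that may change between occurrences.

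The *stability ratio* of an estimate $G$ is $\|\mathbb EG\|^2/\mathbb E\|G\|^2$. Stab-SGD [Robin et al., 2025] is SGD with step-size equal to this ratio divided by $\beta$. Theorem 1 of that work gives

$$\mathbb E\Delta(\theta_T)\le C\left[\frac{(1+\alpha)\beta D_0^2}{T}+\Big(\frac{\beta\sigma^2D_0^4}{T}\Big)^{1/3}\right].\tag{1}$$

For a $\mu$-strongly convex loss, with $\kappa=\beta/\mu$, its Theorem 2 gives

$$\mathbb E\Delta(\theta_T)\le C\left[\Delta_0\exp\Big(-\frac{T}{C(1+\alpha)\kappa}\Big)+\frac{\kappa\sigma^2}{\mu T}\right].\tag{2}$$

Its footnote 5 asks for a better exponent than $1/3$ with the same adaptivity, and its Section 4.1 conjectures that acceleration is possible.

**Related works.** With $\beta,\sigma,D_0$ known and $\alpha=0$, the optimal rate is $\beta D_0^2/T^2+\sigma D_0/\sqrt T$ [Lan, 2012]. Liu and Zhou [2023] obtain $\log T/\sqrt T$ for the last iterate of horizon-free SGD, but need other schedules for the fast rates.

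Three accelerated methods with little tuning come closest to our result.

- Kreisler et al. [2024] need light tails, a noise bound and a lower bound on $D_0$, and lose several logarithms.
- Zhao et al. [2026] assume bounded noise and access to function values. They lose logarithms in both terms and incur a model-selection error.
- Ji and Lan [2026] allow finite variance, which must be known or estimated. Their bound has no logarithm, but degrades polynomially when a user-chosen length differs from $D_0$.

All three also adapt to $\beta$, which we do not.

Prescribing the signal-to-noise ratio of a batch is the principle of the norm test [Byrd et al., 2012], of which accelerated versions exist [Bollapragada and Gupta, 2025]. Carmon and Hinder [2024] proved a logarithmic price for an unknown distance in the Lipschitz setting, and our lower bound adapts their idea. Attia and Koren [2024] and Khaled and Jin [2024] prove impossibility results when the noise is also unknown.

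**Contributions.** Sec. 1 explains how the ratio can certify a long step. Sec. 2 builds the algorithm Stab-Prox on this certificate. Sec. 3 states its rates, which are never worse than (1) and (2) up to constants, and a matching lower bound. Every gradient sample is counted, and no moment beyond the second is assumed. Proofs are in the appendix.

## 1 Stability Ratio: from step-sizes to descent certificates

The exponent in (1) is tight for Stab-SGD. Take $\theta_0=0$, $\mathcal L'(x)=\mathrm{clip}_{[-g,g]}(\beta(x-D))$ and additive noise of variance $\sigma^2$. Every step-size is at most $g^2/(\beta\sigma^2)$, so $\mathbb E\theta_T\le D/2$ when $g=(\beta\sigma^2D/2T)^{1/3}$. For large $T$, Jensen's inequality gives $\mathbb E\Delta(\theta_T)\ge gD/4$.

The ratio cannot be dispensed with either. Start at the minimizer of $\beta x^2/2$, and let the estimates be $\beta(x\pm1)$ with fair signs. Any guarantee that vanishes with $D_0$ forces the output $0$ almost surely. With probability $2^{-T}$, however, all the estimates are exact gradients of $\beta(x-1)^2/2$. An algorithm with such a guarantee that sees only gradients therefore makes no progress on this second, noiseless loss.

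What the ratio provides is a way to estimate $\nabla\mathcal L(w)$ with a *known relative error*. By convexity,

$$\mathcal L(w)-\mathcal L(z)\le\langle\nabla\mathcal L(w),w-z\rangle,\tag{3}$$

so such an estimate can prove that a move from $z$ to $w$ is harmless, however long it is. We propose moves with an accelerated proximal solver and accept only certified ones. Each move stops a quarter of the way short of the proximal point, which keeps the right side of (3) detectably negative.

## 2 Stab-Prox: proximal steps with stability-certified acceptance

**Definition 1** (Stability oracle). Let $(\mathcal F_t)$ be a filtration. A query at an $\mathcal F_t$-measurable point $x$ reveals
$$S=\|\nabla\mathcal L(x)\|^2/\,\mathbb E[\|G\|^2\mid\mathcal F_t]$$
and then an $\mathcal F_{t+1}$-measurable vector $G$ with $\mathbb E[G\mid\mathcal F_t]=\nabla\mathcal L(x)$. We set $S=1$ when the denominator vanishes.

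Define the proximal map and its *slope* by

$$P_\tau(z)=\arg\min_x\Big\{\mathcal L(x)+\frac{\|x-z\|^2}{2\tau}\Big\},\qquad h(z,\tau)=\frac{\|z-P_\tau(z)\|}{\tau}=\|\nabla\mathcal L(P_\tau(z))\|.$$

Put $\epsilon=1/2000$, $k(\tau)=\sqrt{1+\beta\tau}$ and $J(\tau)=\lceil C_1k(\tau)\rceil$. The absolute constants $C_0,C_1\ge1$ are fixed in the appendix. The routines below share two integers $\ell\ge1$ and $m\in[\ell,2^\ell]$.

### 2.1 Certificates from stability oracles

**Estimate$(x,\vartheta)$**, for $\vartheta\le1/2$. Let $\Sigma=144/\vartheta^2$. A *block* queries $x$ repeatedly, with weights
$$\omega_i=\min\Big\{\frac{S_i}{1-S_i},\ \Sigma-\sum_{j<i}\omega_j\Big\}\qquad(1/0=\infty),$$
until the weights sum to $\Sigma$. Its value is $\sum_i\omega_iG_i/\Sigma$. Compute $8\ell$ blocks. Among their values, return the center of a smallest ball that is centered at one of them and contains more than half of them. This selection rule is due to Nemirovski and Yudin [1983].

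**Test$(w;z,c,\delta,N)$.** For $\vartheta=\frac12,\frac14,\dots$, compute $u=\mathrm{Estimate}(w,\vartheta)$ and accept if
$$\langle u,w-z\rangle+2\vartheta\|u\|\|w-z\|\le0\quad\text{and}\quad\langle u,w-c\rangle+2\vartheta\|u\|\|w-c\|\le\delta.$$
Interrupt and reject if more than $N$ queries would be needed.

### 2.2 Proposals from accelerated gradients

**Acc$(c,\tau,J,b)$** is a standard mini-batch accelerated method [cf. Lan, 2012]. Let $L=\beta+1/\tau$, $a_t=t/(8L)$, $A_t=\sum_{s\le t}a_s$ and $x_0=v_0=c$. For $t=1,\dots,J$, set
$$y_t=\frac{A_{t-1}x_{t-1}+a_tv_{t-1}}{A_t},\qquad x_t=y_t-\frac{\hat g_t}{L},\qquad v_t=v_{t-1}-a_t\hat g_t,$$
where $\hat g_t$ is $(y_t-c)/\tau$ plus the mean of $b$ queries at $y_t$. We use it in two ways, both with $J=J(\tau)$.

- **Prox$(c,\tau)$** returns $x_J$ from $\mathrm{Acc}(c,\tau,J,\lceil m/J\rceil)$. It uses at most $m+J$ queries.
- **Settle$(c,\tau,N)$**, for $N$ a multiple of $J$, returns $y_I$ from $\mathrm{Acc}(c,\tau/k(\tau),J,\lceil N/(\ell J)\rceil)$. The index $I$ is drawn independently with $\mathbb P(I=t)\propto A_t$. It uses at most $N$ queries.

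**Search$(z,g,\tau^0)$** looks for $\tau$ with $h(z,\tau)\approx g$, using a random walk as in noisy search [Feige et al., 1994]. Let $X_0=0$ and $\bar X_i=\max_{j\le i}X_j$. Probe $i=1,2,\dots$ uses $\tau=2^{\lfloor\bar X_{i-1}/3\rfloor}\tau^0$. It sets $X_i=X_{i-1}+1$ if $\|\mathrm{Prox}(z,\tau)-z\|\ge\tau g$, and $X_i=X_{i-1}-1$ otherwise. If the next probe would use the same $\tau$, the search returns $\tau$ in either of two cases:

- (S1) $i\ge2\bar X_i+6$;
- (S2) $\beta\tau\ge1$, and $8+\lceil\sqrt{m\ell/J(\tau)}\rceil$ probes have used this $\tau$.

### 2.3 A noise-adaptive, horizon-free algorithm

The core routine is a relaxed, inexact proximal point method [Rockafellar, 1976]. Davis et al. [2021] combined proximal steps with robust selection for strongly convex problems with known parameters.

> **Algorithm 1: Descend$(z_0,m,\ell)$**
>
> Set $z=z_0$, $\tau^0=1/\beta$ and $g=\|\mathrm{Estimate}(z_0,\frac12)\|$. Repeat the following *stage*.
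>
> 1. Set $\tau=\mathrm{Search}(z,g,\tau^0)$, $R=\tau g$ and $\delta=\tau g^2$.
> 2. Obtain $\tilde z$ by moving from $z$ toward $z_0$ by a distance $\min\{R/100,\|z-z_0\|\}$. Call $\mathrm{Prox}(\tilde z,\tau)$ five times. Keep the outputs that are within $2\epsilon R$ of at least two others.
> 3. Perform rounds with $N=J(\tau),2J(\tau),4J(\tau),\dots$. In a round, for each kept $y$, set $c=(z+3y)/4$. Run $\mathrm{Test}(w;z,c,\delta,N)$ on each $w\in\{c,\mathrm{Settle}(c,\tau,N)\}$ satisfying $\|w-c\|\le\epsilon R$ and $\|w-z\|\le4R$.
> 4. At the first accepted $w$, set $(z,g,\tau^0)\leftarrow(w,g/2,\tau/4)$ and end the stage.
>
> Halt and return the current $z$ if $g=0$, if a probe would have $J(\tau)>m\ell$, if no output is kept, or if more than $C_0m\ell$ queries would be needed.

> **Algorithm 2: Stab-Prox**
>
> Epoch $\ell=1,2,\dots$ starts at $\theta_0$ and sets $M=2^\ell$. Each operation starts where the previous one ended.
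>
> 1. Run $\ell M$ steps of Stab-SGD.
> 2. Run $\mathrm{Descend}(\cdot,M,\ell)$.
> 3. For each power of two $m\in[\ell,M]$, in increasing order, run $\mathrm{Descend}(\cdot,m,\ell)$ a total of $\lceil M/(m\ell)\rceil$ times.

An epoch uses at most $6C_0\ell M$ queries, and we pad it to that length. After $T$ queries, the output $\hat\theta_T$ is the final point of the last completed epoch, or $\theta_0$ if there is none. Step 3 is a logarithmic grid of restart periods, as in Roulet and d'Aspremont [2020]. It serves only to improve the strongly convex rate.

Table 1: Expected excess loss. Both algorithms receive only $\beta$ and the stability oracle.

| Setting | Stab-SGD | Stab-Prox |
|---|---|---|
| Convex, $\sigma>0$ | $T^{-1/3}$ | $\sqrt{\log T/T}$ (optimal) |
| Convex, $\sigma=\alpha=0$ | $T^{-1}$ | $T^{-2}$ (optimal) |
| Convex, $\sigma=0<\alpha$ | $T^{-1}$ | $T^{-2}\log^2T$ |
| Strongly convex, noise term | $\kappa\,\sigma^2/(\mu T)$ | $\min\{\kappa,\log T\}\,\sigma^2/(\mu T)$ |

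## 3 Convergence analysis

Descend halves a target slope $g$ at every stage, while keeping the excess loss of order $gD_0$. For intuition, consider only the additive noise. Proposals made with $m$ samples are reliable until $g\approx\sigma/\sqrt m$. Reaching this level takes $O(\ell)$ proposals in total, because the search lengths telescope. Certifying a move with failure probability $2^{-8\ell}$ costs about $\ell\sigma^2/g^2$, and these costs form a geometric series. Proposals and certificates thus each cost $O(m\ell)$, so only one logarithm is lost. The algorithm need not detect when its proposals become unreliable, because the certificates protect the progress already made.

### 3.1 Upper bounds with stability oracles

**Assumption 1.** The loss $\mathcal L$ is convex and $\beta$-smooth and has a minimizer $\theta^\star$. For unknown $\alpha,\sigma\ge0$, every query to the oracle of Definition 1 satisfies $\mathbb V[G\mid\mathcal F_t]\le\alpha\|\nabla\mathcal L(x)\|^2+\sigma^2$.

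**Theorem 1** (Convex rate). *Under Assumption 1, for every $T\ge2$,*
$$\boxed{\ \mathbb E\Delta(\hat\theta_T)\le C\left[\frac{(1+\alpha\log T)^2\beta D_0^2}{T^2}+\sigma D_0\sqrt{\frac{\log T}{T}}\right].\ }$$
*Moreover, $\hat\theta_T$ satisfies (1).*

**Theorem 2** (Strongly convex rate). *If $\mathcal L$ is also $\mu$-strongly convex, the same output satisfies (2) and, for every $T\ge2$,*
$$\mathbb E\Delta(\hat\theta_T)\le C\left[\Delta_0\exp\left(-\frac{T}{C\big((1+\alpha)\sqrt\kappa+\log T\big)\log^2T}\right)+\frac{\sigma^2\log T}{\mu T}\right].$$

### 3.2 Optimality

**Theorem 3** (The logarithm is necessary). *For every $\Lambda\ge1$ there is $T_0$ such that the following holds for $T\ge T_0$ and $0<\sigma\le\Lambda\beta D$. Consider a randomized algorithm that makes $T$ queries to the stability oracle and may know $\beta,\sigma,T$. Suppose that on every one-dimensional instance of Assumption 1 with $\alpha=0$ and these $\beta,\sigma$, its output satisfies*
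$$\mathbb E\Delta(\hat\theta)\le\Lambda\big(\beta D_0^2+\sigma D_0\sqrt{\log T/T}\big).\tag{4}$$
*Then some such instance with $D_0\le D$ has $\mathbb E\Delta(\hat\theta)\ge C^{-1}\sigma D\sqrt{\log T/T}$, where $C$ does not depend on $\Lambda$.*

Condition (4) holds for any algorithm that increases the expected excess loss by at most a constant factor. It would also hold for any algorithm improving on Theorem 1. Hence $\log T$ cannot be replaced by $o(\log T)$ in the noise term.

Exact gradients have ratio identically one. The classical $\Omega(\beta D^2/T^2)$ lower bound in high dimension therefore applies unchanged [Nemirovski and Yudin, 1983; for randomized methods, Woodworth and Srebro, 2016]. So both terms of Theorem 1 are optimal when $\alpha=0$.

**Conclusion.** Stability ratios suffice for acceleration and for the noise rate $\sqrt{\log T/T}$, which is the best possible when the initial distance is unknown. We have not shown that the logarithm multiplying $\alpha$ is necessary, nor those in Theorem 2. Stab-Prox uses batches, restarts, exact ratios and large constants, so the result concerns oracle complexity rather than practical speed.

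## References

- A. Attia and T. Koren. How free is parameter-free stochastic optimization? ICML, 2024.
- R. Bollapragada and S. Gupta. On the convergence and complexity of proximal gradient and accelerated proximal gradient methods under adaptive gradient estimation. arXiv:2507.14479, 2025.
- R. Byrd, G. Chin, J. Nocedal and Y. Wu. Sample size selection in optimization methods for machine learning. Math. Program., 2012.
- Y. Carmon and O. Hinder. The price of adaptivity in stochastic convex optimization. COLT, 2024.
- D. Davis, D. Drusvyatskiy, L. Xiao and J. Zhang. From low probability to high confidence in stochastic convex optimization. JMLR, 2021.
- U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
- Y. Ji and G. Lan. Stochastic auto-conditioned fast gradient methods with optimal rates. arXiv:2604.06525, 2026.
- A. Khaled and C. Jin. Tuning-free stochastic optimization. ICML, 2024.
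- I. Kreisler, M. Ivgi, O. Hinder and Y. Carmon. Accelerated parameter-free stochastic optimization. COLT, 2024.
- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
- Z. Liu and Z. Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. arXiv:2312.08531, 2023.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- D. A. R. Robin, K. Bakong and K. Scaman. Stab-SGD: Noise-adaptivity in smooth optimization with stability ratios. NeurIPS, 2025.
- R. T. Rockafellar. Monotone operators and the proximal point algorithm. SIAM J. Control Optim., 1976.
- V. Roulet and A. d'Aspremont. Sharpness, restart, and acceleration. SIAM J. Optim., 2020.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang and P. Zhao. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.

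## A Appendix

Assumption 1 holds in A.1–A.4. Statements about a subroutine are conditional on the history when it is called. For the analysis of an interrupted call, we imagine it completed with exact gradients.

We use the standard facts that $P_\tau$ and $\mathrm{Id}-P_\tau$ are nonexpansive and that $P_\tau(\theta^\star)=\theta^\star$ [Rockafellar, 1976]. For $h_i=h(z,\tau_i)$, monotonicity of $\nabla\mathcal L$ and Cauchy–Schwarz give $(h_1-h_2)(\tau_1h_1-\tau_2h_2)\le0$. Consequently,

$$h(z,\tau)\text{ is nonincreasing in }\tau,\qquad\tau h(z,\tau)\text{ is nondecreasing and at most }\|z-\theta^\star\|.\tag{5}$$

Smoothness also gives $h(z,1/\beta)\ge\|\nabla\mathcal L(z)\|/2$.

### A.1 Certificates

**Lemma A.1** (Relative estimation). *Let $\gamma=\|\nabla\mathcal L(x)\|$ and $u=\mathrm{Estimate}(x,\vartheta)$. Say that the call errs if $\|u-\nabla\mathcal L(x)\|>\vartheta\gamma$. This has probability at most $2^{-8\ell}$, and $\mathbb E\|u\|^2\le16\ell\gamma^2$. If $\gamma>0$, the call surely needs at most $C\ell\big(1+\vartheta^{-2}(\alpha+\sigma^2/\gamma^2)\big)$ queries.*

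*Proof.* If $\gamma=0$, every sample with positive weight is zero, so $u=0$. Otherwise $S_i/(1-S_i)=\gamma^2/V_i$, where $V_i$ is the conditional variance. This gives the query bound, and also $\omega_i^2V_i\le\omega_i\gamma^2$.

The weights are predictable and sum to $\Sigma$. Each block value is therefore unbiased with mean squared error at most $\gamma^2/\Sigma$. Summing second moments over blocks bounds $\mathbb E\|u\|^2$.

A block has error above $a=\vartheta\gamma/3$ with conditional probability at most $1/16$. At least half the blocks do so with probability at most $2^{8\ell}16^{-4\ell}=2^{-8\ell}$. Outside this event, the selected ball has radius at most $2a$ and contains a value with error at most $a$. Its center has error at most $3a$. □

**Lemma A.2** (Soundness and power). *Suppose that no completed Estimate call in $\mathrm{Test}(w;z,c,\delta,N)$ errs, and let $\gamma=\|\nabla\mathcal L(w)\|$.*

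*(a) Acceptance implies $\mathcal L(w)\le\min\{\mathcal L(z),\mathcal L(c)+\delta\}$.*

*(b) Suppose $0<\lambda\le\gamma$ and*
$$\langle\nabla\mathcal L(w),w-z\rangle+\lambda\|w-z\|\le0,\qquad\langle\nabla\mathcal L(w),w-c\rangle+\lambda\|w-c\|\le\delta.\tag{6}$$
*Then the test accepts whenever $N\ge C\ell\big(\gamma/\lambda+(\alpha\gamma^2+\sigma^2)/\lambda^2\big)$.*

*Proof.* We have $\gamma/2\le\|u\|\le3\gamma/2$. The estimation error is thus at most $2\vartheta\|u\|$, and (a) follows from (3).

For (b), both acceptance conditions hold once $4\vartheta\gamma\le\lambda$. The first such $\vartheta$ exceeds $\lambda/(8\gamma)$ and is reached within $3+\log_2(\gamma/\lambda)$ calls. Sum the costs given by Lemma A.1. □

**Lemma A.3** (No explosion). *Let $z_{\rm out}=\mathrm{Descend}(z_0,m,\ell)$, and let $\mathcal B$ be the event that some completed Estimate call inside a Test errs. Outside $\mathcal B$, no move increases the loss. Moreover,*
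$$\mathbb E[\Delta(z_{\rm out})\mathbf 1_{\mathcal B}]\le\frac{C\Delta(z_0)}{(\ell2^\ell)^2},\qquad\text{hence}\qquad\mathbb E\Delta(z_{\rm out})\le\Big(1+\frac{C}{(\ell2^\ell)^2}\Big)\Delta(z_0).$$

*Proof.* The first claim is Lemma A.2(a). Let $g_0$ be the initial value of $g$. Every $\tau$ used satisfies $\beta\tau\le(m\ell)^2$, and the move at stage $j\ge0$ has length at most $4\tau2^{-j}g_0$. Hence $\|z_{\rm out}-z_0\|\le8(m\ell)^2g_0/\beta$. By smoothness,
$$\Delta(z_{\rm out})\le2\Delta(z_0)+\beta\|z_{\rm out}-z_0\|^2\le2\Delta(z_0)+64(m\ell)^4g_0^2/\beta.$$
Given the initial estimate, $\mathcal B$ has probability at most $C_0m\ell\,2^{-8\ell}$. Lemma A.1 gives $\mathbb Eg_0^2\le32\ell\beta\Delta(z_0)$. Since $m\le2^\ell$, the expectation on $\mathcal B$ is at most $C\ell^62^{-3\ell}\Delta(z_0)$, which implies the claim. □

### A.2 Proposals

**Lemma A.4** (Accelerated solver). *Let $F=\mathcal L+\|\cdot-c\|^2/(2\tau)$, $p=P_\tau(c)$ and $r=\|c-p\|$. For all $x$,*
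$$\max\{\|\nabla\mathcal L(x)-\nabla\mathcal L(p)\|,\ \|x-p\|/\tau\}\le\|\nabla F(x)\|.\tag{7}$$
*Suppose $b\ge16\alpha$, and put $s^2=(\sigma^2+2\alpha r^2/\tau^2)/b$. Then for every positive $\bar r\ge r$, $\mathrm{Acc}(c,\tau,J,b)$ satisfies*
$$\mathbb E\|\nabla F(y_I)\|^2\le192\frac{L^2r^2}{J^3}+8s^2,\tag{8}$$
$$\mathbb P\Big(F(x_J)-F(p)>\frac{16L\bar r^2}{J^2}\Big)\le C\Big(\frac\alpha b+\frac{J^3s^2}{L^2\bar r^2}\Big).\tag{9}$$

*Proof.* The gradient $\nabla F(x)$ is the sum of $\nabla\mathcal L(x)-\nabla\mathcal L(p)$ and $(x-p)/\tau$, whose inner product is nonnegative. This gives (7).

Let $\nabla_t=\nabla F(y_t)$ and $\xi_t=\hat g_t-\nabla_t$. By (7), the conditional second moment of $\xi_t$ is at most $(2\alpha/b)\|\nabla_t\|^2+s^2$. Smoothness and convexity give
$$F(x_t)\le F(y_t)+\frac{\|\xi_t\|^2-\|\nabla_t\|^2}{2L},\qquad A_tF(y_t)\le A_{t-1}F(x_{t-1})+a_tF(p)+a_t\langle\nabla_t,v_{t-1}-p\rangle.$$
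Define $E_t=A_t(F(x_t)-F(p))+\frac12\|v_t-p\|^2$. Expanding the square and using $a_t^2\le A_t/(4L)$ yields
$$E_t\le E_{t-1}-\frac{A_t}{4L}\|\nabla_t\|^2+\frac{A_t}{L}\|\xi_t\|^2-a_t\langle\xi_t,v_{t-1}-p\rangle.\tag{10}$$

Set $Y=\mathbb E\sum_tA_t\|\nabla_t\|^2/L$, $W=\mathbb E\sum_tA_t\|\xi_t\|^2/L$ and $Z=s^2\sum_tA_t/L$. These are finite by induction on $t$. They satisfy $Y/4\le r^2/2+W$ and $W\le2\alpha Y/b+Z$. Therefore
$$Y\le4r^2+8Z,\qquad W\le8\alpha r^2/b+2Z.$$
Since $J^3/(48L)\le\sum_tA_t\le J^3/(8L)$, we obtain (8).

Now stop at the first $t$ with $E_t>\bar r^2$, or at $J$. The stopped martingale formed by the last terms of (10) has second moment at most $W\bar r^2/2$. If $E_t>\bar r^2$ occurs, either this martingale or $\sum_tA_t\|\xi_t\|^2/L$ exceeds $\bar r^2/4$. By the Chebyshev and Markov inequalities, this has probability at most $12W/\bar r^2$. Otherwise $F(x_J)-F(p)\le\bar r^2/A_J$, which proves (9). □

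Fix a target $g>0$, and let $\bar r=\max\{r,\tau g\}$. Call $y=\mathrm{Prox}(c,\tau)$ **accurate** if
$$F(y)-F(p)\le\epsilon^2\bar r^2/(18\tau).$$
This implies $\|y-p\|\le\epsilon\bar r/3$. Take $C_1\ge17/\epsilon$. Using $L\tau=k(\tau)^2$ and $1/b\le J/m$ in (9) gives

$$\mathbb P(y\text{ is inaccurate})\le C\,Q(\tau,g)/m,\qquad Q(\tau,g):=\alpha k(\tau)+\sigma^2/g^2.\tag{11}$$

If $b<16\alpha$, then $m<16\alpha J$ and (11) holds trivially.

**Lemma A.5** (Search). *Suppose $h(z,\tau^0)\ge g/4$. Let $\bar\tau\ge4\|z-\theta^\star\|/g$ satisfy $J(\bar\tau)\le m\ell$. Suppose each probe with $\tau\le\bar\tau$ is inaccurate with conditional probability at most $\pi\in(0,2^{-8}]$. Let $\tau^+$ be the first of $\tau^0,2\tau^0,\dots$ with slope below $g/2$.*

*(a) We have $\tau^+\le\bar\tau$. With probability at least $1-C\pi^3$, the search **succeeds**, meaning that it returns $\tau\le\tau^+$ with $g/4\le h(z,\tau)\le2g$.*

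*(b) For each grid value $\tau\le\tau^+$, the probes with parameter at most $\tau$ surely use at most $Cm(1+\log_2(\tau/\tau^0))+C\sqrt{m\ell J(\bar\tau)}$ queries.*

*Proof.* (a) By (5), all grid values up to $\tau^+$ have slope at least $g/4$, and $\tau^+\le\bar\tau$. An accurate probe steps up when the slope exceeds $2g$, and steps down at $\tau^+$. There are three ways to fail.

*Passing $\tau^+$.* The walk must gain three units at this level, where $((1-\pi)/\pi)^{X_i}$ is a supermartingale. This has probability at most $(\pi/(1-\pi))^3$.

*Stopping by (S1) at slope above $2g$.* All earlier probes also had slope above $2g$. The quantity $i-2\bar X_i$ increases by at most one per probe, so it equals $6$ when the search stops. At least $(i+6)/4$ of the $i$ probes thus stepped down. The probability is at most $\sum_{i\ge6}2^i\pi^{(i+6)/4}\le C\pi^3$.

*Stopping by (S2) at slope above $2g$.* Of the $n=8+\lceil\sqrt{m\ell/J(\tau)}\rceil$ probes at this level, at least $(n-2)/2$ stepped down. The probability is at most
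$$2^n\pi^{(n-2)/2}\le2^8\pi^3\,8^{-(n-8)}\le2^8\pi^3J(\tau)/(m\ell).$$
On levels with $\beta\tau\ge1$, $J(\tau)$ is comparable to $\sqrt{\beta\tau}$. The sum over these levels is therefore at most $C\pi^3$.

(b) By (S1), there are at most $6\log_2(\tau/\tau^0)+10$ such probes. Each costs at most $m+J$, and $J\le C$ on levels below $1/\beta$. On any other level, (S2) bounds the sum of the $J$ terms by $10\sqrt{m\ell J}$. These bounds sum geometrically. □

### A.3 One stage of descent

Let $D=\|z_0-\theta^\star\|$. We maintain the invariant

$$\|z-\theta^\star\|\le7D,\qquad h(z,\tau^0)\ge g/4.\tag{12}$$

In this subsection, assume that (12) holds at the start of a stage, that the search succeeds, and that at least three of the five outputs in step 2 are accurate. Put
$$p=P_\tau(\tilde z),\qquad u=\nabla\mathcal L(p)=(\tilde z-p)/\tau,\qquad B(x)=\mathcal L(x)-\mathcal L(p)-\langle u,x-p\rangle\ge0.$$
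Since $\mathrm{Id}-P_\tau$ is nonexpansive, $g/5\le\|u\|\le3g$. Every accurate output $y$ therefore satisfies

$$\|y-p\|\le\epsilon R,\qquad B(y)\le\epsilon^2\delta/2.\tag{13}$$

All accurate outputs are kept. Any three outputs include an accurate one, so every kept output is within $3\epsilon R$ of $p$.

**Lemma A.6** (Invariance and contraction). *Any accepted point $w$ preserves (12). If all five outputs are accurate and no Estimate call in the stage errs, then $\Delta(w)\le\Delta(z)/4+CgD$.*

*Proof.* We have $\|w-(z+3p)/4\|\le4\epsilon R=R/500$.

*Slope.* The point $\bar c=(\tilde z+3p)/4=p+\tau u/4$ satisfies $P_{\tau/4}(\bar c)=p$. Also $\|\bar c-p\|\ge R/20$ and $\|w-\bar c\|\le R/200$. Thus
$$h(w,\tau/4)\ge\frac4\tau\Big(\frac R{20}-\frac R{200}\Big)\ge\frac g8.$$

*Distance.* Let $\rho=\|z-\theta^\star\|$, so that $R\le4\rho$ by (5). Nonexpansiveness gives
$$\|w-\theta^\star\|\le\tfrac14\rho+\tfrac34\|\tilde z-\theta^\star\|+R/500.$$
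If $\rho\le6D$, this is at most $\rho+R/100\le7D$. If $\rho>6D$, the shift has its full length $R/100$, and every $x\in[z,\tilde z]$ satisfies $\|x-z_0\|\ge3D$. Along the shift, the distance to $\theta^\star$ then decreases at rate at least
$$\frac{\|x-z_0\|-D}{\|x-z_0\|+D}\ge\frac12.$$
Hence $\|w-\theta^\star\|\le\rho-3R/800+R/500\le\rho$.

*Loss.* We have $\delta=gR\le28gD$ and $\|p-\theta^\star\|\le8D$. By (13),
$$\Delta(y)\le\|u\|\|p-\theta^\star\|+\|u\|\|y-p\|+B(y)\le CgD.$$
Lemma A.2(a) and convexity give $\Delta(w)\le\frac14\Delta(z)+\frac34\Delta(y)+\delta$. □

**Lemma A.7** (Acceptance). *Write $k=k(\tau)$ and $Q=Q(\tau,g)$. There are absolute constants $C_1,C_2$ such that, in any round with $N\ge C_2\ell(\sqrt k+Q)$, the conditional probability that no point is accepted and no Estimate call errs is at most $2^{-12}$.*

*Proof.* Fix an accurate $y$ and let $c=(z+3y)/4$. Consider any $w$ with $\|w-c\|\le\epsilon R$. Then $\|w-z\|\le4R$, and
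$$w-y=(w-c)+\tfrac14\big(\tau u+(z-\tilde z)+(p-y)\big).$$
Consequently,
$$\mathcal L(w)-\mathcal L(y)\ge B(w)-\frac{\epsilon^2\delta}2+\frac g5\Big(\frac1{20}-\frac1{400}-\frac{5\epsilon}4\Big)R\ge B(w)+\frac\delta{120}.$$
The identity $w-z=4(w-c)+3(y-w)$ and convexity now give

$$\langle\nabla\mathcal L(w),w-z\rangle\le4\langle\nabla\mathcal L(w),w-c\rangle-3B(w)-\delta/40.\tag{14}$$

We claim that, with probability at least $1-2^{-12}$, one of the two candidates lies within $\epsilon R$ of $c$ and admits $H\ge\delta$ such that

$$\langle\nabla\mathcal L(w),w-z\rangle\le-\frac H{50},\qquad\langle\nabla\mathcal L(w),w-c\rangle+\frac{H\|w-c\|}{200R}\le\delta,\qquad R^2\|\nabla\mathcal L(w)\|^2\le CkH^2.\tag{15}$$

Given the claim, (6) holds with $\lambda=H/(200R)\ge g/200$, and $1\le\gamma/\lambda\le C\sqrt k$. Lemma A.2(b) then finishes the proof.

To prove the claim, let $\tau'=\tau/k$, $p'=P_{\tau'}(c)$ and $r=\|c-p'\|$.

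*Case 1: $r>\epsilon R/2$.* Take $w=c$ and $H=B(c)+\delta$. The first inequality in (15) follows from (14), and the second is trivial. By convexity,
$$r^2/\tau'\le\mathcal L(c)-\mathcal L(p')\le B(c)+3gr.$$
Thus $B(c)\ge r^2/(2\tau')-\frac92\tau'g^2\ge\epsilon^2k\delta/8-\frac92\delta$, and so $k\delta\le CH$. Smooth convexity gives $\|\nabla\mathcal L(c)-u\|^2\le2\beta B(c)$. Therefore
$$R^2\|\nabla\mathcal L(c)\|^2\le R^2\big(4\beta B(c)+18g^2\big)\le18k^2\delta H\le CkH^2.$$

*Case 2: $r\le\epsilon R/2$.* Take $w=\mathrm{Settle}(c,\tau,N)$ and $H=r^2/\tau'+\delta$. Let $e=\nabla\mathcal L(w)+(w-c)/\tau'$. The solver has $L\tau'\le2k$ and $b\ge C_2Q/J$, so $b\ge16\alpha$ when $C_2\ge32C_1$. By (8),
$$\tau'\,\mathbb E\|e\|^2\le\big(768\,C_1^{-3}+32\,C_1/C_2\big)H.$$
Choose $C_1$ large, and then $C_2$ large. By Markov's inequality, with probability at least $1-2^{-12}$ we have $\tau'\|e\|\le\epsilon\omega/4$, where $\omega=\sqrt{\tau'H}\in[r,2R]$. On this event, (7) gives
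$$\|w-p'\|\le\frac{\epsilon\omega}4,\qquad\Big\|\nabla\mathcal L(w)-\frac{c-p'}{\tau'}\Big\|\le\frac{\epsilon\omega}{4\tau'}.$$
It follows that $\|w-c\|\le\epsilon R$ and
$$\langle\nabla\mathcal L(w),w-c\rangle\le-r^2/\tau'+\tfrac34\epsilon H=\delta-(1-\tfrac34\epsilon)H.$$
This proves the second inequality in (15). Substituting it into (14) gives the bound $-H/40+3\epsilon H\le-H/50$, which is the first. Finally,
$$R^2\|\nabla\mathcal L(w)\|^2\le4R^2H/\tau'=4k\delta H\le4kH^2.\qquad\square$$

### A.4 Rates

**Proposition A.8** (Rate of Descend). *For a sufficiently large absolute integer $C_0$,*
$$\mathbb E\Delta(z_{\rm out})\le C\left[\frac{(1+\alpha\ell)^2\beta D^2}{(m\ell)^2}+\frac{\sigma D}{\sqrt m}\right].$$

*Proof.* For an absolute constant $C_3\ge1$ chosen below, set
$$g_\star=C_3\left[\frac{(1+\alpha\ell)^2\beta D}{(m\ell)^2}+\frac\sigma{\sqrt m}\right].$$
We prove the bound $Cg_\star D$. If $\|\nabla\mathcal L(z_0)\|\le2g_\star$, it follows from convexity and Lemma A.3.

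**Initialization.** Assume now that $2g_\star<\|\nabla\mathcal L(z_0)\|\le\beta D$. Then $\alpha\le m$ and $\sigma^2/\|\nabla\mathcal L(z_0)\|^2\le m$. So the initial estimate finishes within $Cm\ell$ queries.

By Lemma A.3 and $\Delta(z_0)\le\beta D^2/2$, the event $\mathcal B$ contributes at most $Cg_\star D$. Outside $\mathcal B$, an erring initial estimate contributes at most $2^{-8\ell}\Delta(z_0)\le g_\star D$.

Condition from now on on a correct initial estimate. Its norm $g_0$ is between $\frac12$ and $\frac32$ times $\|\nabla\mathcal L(z_0)\|$. Hence (12) holds initially, and $\Delta(z_0)\le2g_0D$.

**Scales.** Let $g_j=2^{-j}g_0$, and let $K$ be the first index with $g_K\le g_\star$. Since $g_0/g_\star\le2(m\ell)^2$, we have $K\le C\ell$. For $j<K$, put
$$q_j=\sqrt{g_\star/g_j}<1,\qquad\bar\tau_j=28D/g_j.$$
The $q_j$ form a geometric sequence, so $\sum_{j<K}q_j^{1/4}\le C$. For $\tau\le\bar\tau_j$, we have $k(\tau)^2\le30\beta D/g_j$. Therefore
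$$(1+\alpha\ell)k(\tau)\le\sqrt{30/C_3}\;q_jm\ell,\qquad\sigma^2/g_j^2\le q_j^4m/C_3^2.$$
Using $\ell\le m$, fix $C_3$ so large that for all these $\tau$,

$$J(\tau)\le q_jm\ell,\qquad\text{the bound (11) is at most }2^{-8}q_j,\qquad C_2\big(\sqrt{k(\tau)}+Q(\tau,g_j)\big)\le\sqrt{q_j}\,m.\tag{16}$$

Call stage $j$ *regular* if its search succeeds, at least three outputs in step 2 are accurate, and a point is accepted in a round with $N\le q_j^{1/4}m\ell$. By Lemma A.6, regular stages preserve (12).

**Budget.** Follow the run until $K$ regular stages are completed or one of these requirements fails. A search counts as failed as soon as it would pass $\tau^+$. We bound the cost of this part of the run.

Let $\tau_j$ be the last parameter probed in stage $j$. Since $\tau^0_{j+1}=\tau_j/4$, for the last stage $j'$ reached we have
$$\sum_{j\le j'}\log_2(\tau_j/\tau_j^0)=\log_2(\beta\tau_{j'})+2j'\le C\ell.$$
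By Lemma A.5(b) and (16), the searches cost at most $Cm\ell(1+\sum_j\sqrt{q_j})$. Step 2 costs at most $\sum_j5(m+q_jm\ell)$ in total. A round costs at most $15N$, so step 3 costs at most $30m\ell\sum_jq_j^{1/4}$ in total.

With the initial estimate, the cost is at most $Cm\ell$, for a constant that does not depend on $C_0$. Choose $C_0$ larger than this constant. Then the budget never interrupts this part of the run.

**Failure probabilities.** Let $\Omega_j$ be the event that stages $0,\dots,j-1$ are regular and contain no erring Estimate call. Let $z_j$ be the current point after these stages. Condition on a history in $\Omega_j$, with $j<K$.

- The search fails with probability at most $Cq_j^3$, by Lemma A.5 and (16).
- After a successful search, three or more outputs are inaccurate with probability at most $10(2^{-8}q_j)^3$.
- At least $\frac14\log_2(1/q_j)-1$ rounds have $N\in[q_j^{1/2}m\ell,\ q_j^{1/4}m\ell]$. By Lemma A.7, they all pass with no acceptance and no erring estimate with probability at most $2^{12}q_j^3$.

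Thus $\mathcal B^c\setminus\Omega_{j+1}$ has conditional probability at most $Cq_j^3$.

**Expected loss.** Let $U_j=\mathbb E[\Delta(z_j)\mathbf 1_{\Omega_j}]$. On $\Omega_{j+1}$, stage $j$ does not increase the loss. It contracts the loss as in Lemma A.6 unless one of the five outputs is inaccurate. After a successful search, this exception has conditional probability at most $5\cdot2^{-8}<1/12$. Hence
$$U_{j+1}\le U_j/3+Cg_jD,$$
and induction gives $U_j\le Cg_jD$.

Outside $\mathcal B$, the output is no worse than any earlier $z_j$. Splitting according to the last index $j\le K$ for which $\Omega_j$ holds, we get
$$\mathbb E[\Delta(z_{\rm out})\mathbf 1_{\mathcal B^c}]\le U_K+C\sum_{j<K}q_j^3U_j\le Cg_\star D\Big(1+\sum_{j<K}q_j\Big)\le Cg_\star D.\qquad\square$$

*Proof of Theorem 1.* If no epoch is complete, then $T\le C$ and the bounds follow from $\Delta_0\le\beta D_0^2/2$. Otherwise the last completed epoch satisfies $T/C\le\ell M\le T$.

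Stab-SGD increases neither the expected loss nor the expected squared distance to $\theta^\star$ [Robin et al., 2025, Lemmas A.1 and A.6]. Apply Proposition A.8 to step 2 of the epoch, conditionally on its starting point, and then use Jensen's inequality. This gives the claimed bound after step 2.

An epoch makes at most $4M$ calls to Descend. By Lemma A.3, any consecutive sequence of them multiplies the expected excess loss by at most $(1+C/M^2)^{4M}\le C$. So the bound survives step 3. For the same reason, the bounds (1) and (2), valid after step 1, hold at the end of the epoch up to constants. □

*Proof of Theorem 2.* Bound (2) was just shown, and the case of no completed epoch is again trivial. Insert $D^2\le2\Delta(z_0)/\mu$ into Proposition A.8 and apply Young's inequality. For a suitable absolute constant $C_4$ and every $m\ge C_4(1+\alpha)\sqrt\kappa$, this gives
$$\mathbb E\Delta(z_{\rm out})\le\frac14\Delta(z_0)+\frac{C\sigma^2}{\mu m}.$$

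Let $m_0$ be the smallest power of two that is at least $\max\{\ell,C_4(1+\alpha)\sqrt\kappa\}$. If $m_0>M$, the exponential in the theorem is bounded below by a constant, and the bound $\mathbb E\Delta(\hat\theta_T)\le C\Delta_0$ suffices.

Otherwise, the group of calls with $m=m_0$ starts with expected excess at most $C\Delta_0$. It multiplies this term by at most $4^{-M/(m_0\ell)}$. Each group with $m\ge m_0$ adds at most $C\sigma^2/(\mu m)$, and the later groups multiply that contribution by at most $(m/M)^2$. Hence
$$\mathbb E\Delta(\hat\theta_T)\le C\,4^{-M/(m_0\ell)}\Delta_0+\frac{C\sigma^2}{\mu M}.$$
Conclude with $\ell M\ge T/C$ and $\ell\le\log_2T$. □

### A.5 Lower bound

As in Carmon and Hinder [2024], we compare a near and a far minimizer. The noise is designed so that neither the ratio nor the curvature helps to tell them apart.

*Proof of Theorem 3.* Take $\theta_0=0$ and set
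$$n=\lfloor\tfrac1{10}\log_2T\rfloor,\qquad\nu=\frac n{8T},\qquad g=\frac{\sigma\sqrt\nu}3,\qquad w=\frac g\beta,\qquad s=T^{1/8}w.$$
Since $w/D\le\Lambda\sqrt\nu$, we have $2s+w\le D/8$ once $T_0=T_0(\Lambda)$ is large enough.

*Instances.* For $a>0$, let $\mathcal L_a'(x)=\mathrm{clip}_{[-g,g]}(\beta(x-a))$. The oracle returns $G=3\zeta\mathcal L_a'(x)/\nu$, where $\zeta$ is a fresh variable equal to $0,1,-1$ with probabilities $1-\nu,\ 2\nu/3,\ \nu/3$. This estimate is unbiased and satisfies $\mathbb EG^2\le\sigma^2$. Its stability ratio is $\nu/9$ at every $x\ne a$.

Call a query *active* if $\zeta\ne0$. By Markov's inequality, there are at most $n$ active queries with probability at least $7/8$.

*Decision tree.* Fix the algorithm's random seed and a set of at most $n$ active times. Give the algorithm the ratio $\nu/9$ at all times, the gradient $0$ at inactive times, and either of $\pm3g/\nu$ at active times. This defines a finite tree, independent of $a$, with fewer than $2^n$ active nodes.

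Call $a$ *hidden* if it differs from every query point of the tree and is farther than $w$ from every active one. If $a$ is hidden, the true run follows the tree and reaches each leaf with conditional probability at least $3^{-n}$. If $a$ is uniform on $[s,2s]$ or on $[D/2,D]$, it fails to be hidden with probability at most
$$2w2^n/s\le2T^{-1/40}\le1/2.$$

Let $\pi$ be the probability, over the seed and the active times, that there are at most $n$ active times and some leaf outputs a value at least $D/4$.

*Near minimizer.* Draw $a$ uniformly from $[s,2s]$. An output at least $D/4$ has excess loss at least $gD/8$. Averaging (4) over $a$ gives
$$\pi\cdot\frac12\cdot3^{-n}\cdot\frac{gD}8\le\Lambda\big(4\beta s^2+2\sigma s\sqrt{\log T/T}\big)\le C\Lambda\,gw\,T^{1/4}.$$
Since $3^n\le T^{0.16}$, it follows that $\pi\le C\Lambda^2T^{-0.09}\sqrt{\log T}$. This is at most $1/8$ for large $T_0$.

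*Far minimizer.* Draw $a$ uniformly from $[D/2,D]$. With probability at least $3/4$, there are at most $n$ active times and every leaf outputs less than $D/4$. Given this, $a$ is hidden with probability at least $1/2$, in which case the excess loss is at least $gD/8$. Some $a\le D$ therefore satisfies
$$\mathbb E\Delta(\hat\theta)\ge\frac{3gD}{64}\ge C^{-1}\sigma D\sqrt{\frac{\log T}T}.\qquad\square$$
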